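# A Square-Root Law for Last-Iterate Convergence of Reward-Transformed Counterfactual Regret Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward-transformed CFR$^+$ (RTCFR$^+$) runs CFR$^+$ on a regularized game for one stage, moves the reference strategy to the current iterate, and continues with the regrets it has accumulated. Its known parameter-free guarantees describe a single stage of infinite length. We analyze the whole algorithm and show that the critical length for a stage ending at iteration $t$ is $\sqrt t$. If the stages are asymptotically longer, the last iterate converges to the Nash set of every two-player zero-sum extensive-form game. This holds for every regularization weight, step size, initialization and summable discount, under simultaneous or alternating updates, with or without perturbation. If the stages are asymptotically shorter and grow regularly, there is a game with two information sets per player on which the exploitability stays bounded away from zero from the standard initialization. In particular, stage lengths $k^\beta$ succeed for every $\beta>1$ and fail for every $0<\beta<1$, under either update order. Every constant length fails under simultaneous updates. We also prove that summability of the discount is necessary for parameter-free convergence within one stage, which answers an open question.

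## 1 Introduction

Counterfactual regret minimization (CFR; Zinkevich et al., 2007) and CFR$^+$ (Tammelin, 2014) solve zero-sum extensive-form games (EFGs) without a step size to tune, but their guarantee concerns the average of the iterates. Reward transformation (RT) aims to make the iterates themselves converge (Perolat et al., 2021; Liu et al., 2023; Abe et al., 2024). It penalizes the distance to a reference strategy and periodically replaces the reference by the current play.

Meng et al. (2025) combined the two in RTCFR$^+$. They proved that CFR$^+$ converges in each fixed perturbed regularized game, from any initial regrets. Anonymous (2027) extended this to predictive updates and to discounts $d_t$ with $\sum_t(1-d_t)<\infty$. That paper asks for a guarantee for the outer loop with a finite inner budget. It also asks whether every non-summable discount fails.

The first question decides whether RTCFR$^+$ solves the game it is given, and the fixed-game theorems do not answer it. Their constants deteriorate as the perturbation vanishes. They also grow with the regrets inherited from earlier stages, which act as inverse step sizes. A stage that ends too early can therefore leave the next stage with a slower learner. By iteration $t$ the regrets can be of order $\sqrt t$, and a learner may then need $\sqrt t$ iterations to change its strategy. We show that this time scale determines the outcome.

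**Contributions.** Let stage $k$ have length $K_k$ and end at iteration $t_k$.

- If $K_k/\sqrt{t_k}\to\infty$, the entire sequence of iterates converges to the Nash set of the original game (Theorem 1). A single schedule, such as $K_k=\lceil k\log(k+1)\rceil$, works for every game and every regularization weight.
- If $K_k/\sqrt{t_k}\to0$ and the schedule is regular, convergence fails on a small game from zero initial regrets (Theorem 2). This covers $K_k=\lceil k/\log(k+2)\rceil$ under both update orders, and every constant budget under simultaneous updates. Budgets that merely tend to infinity are thus insufficient.
- Every discount with $\sum_t(1-d_t)=\infty$ fails on some fixed perturbed regularized game from some initialization (Theorem 3). For updates without prediction, the condition of Anonymous (2027) is therefore exact.

## 2 Related work

**Reward transformation.** With exact inner solutions and no perturbation, the outer loop is the proximal point method (Rockafellar, 1976). Finite inner loops have been analyzed for mirror descent with a suitably small step size (Liu et al., 2023; Abe et al., 2024). Those learners do not slow down as regret accumulates. Savcı (2026) studies running-average references. Closest to this paper are Meng et al. (2025) and Anonymous (2027), whose last-iterate theorems fix the reference and a positive perturbation. Ren et al. (2025) give best-iterate rates for discounted regret matching under a step-size condition.

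**Regret matching and its last iterate.** The iterates of regret matching$^+$ (RM$^+$) can cycle, while smoothed and extragradient versions converge in matrix games (Cai et al., 2025). Zhang et al. (2025) introduce a scale-invariant predictive method with best-iterate guarantees, including in EFGs that have a fully mixed equilibrium. Li & Huang (2026) prove its last-iterate convergence in matrix games. Nguyen et al. (2026) study alternating predictive variants. We keep the RM$^+$ update unchanged and place no condition on the equilibria. We use two known properties of that update: the Euclidean norm of the regrets never decreases (Zhang et al., 2025, Lemma 3.1), and a step improves the payoff against the current values (Burch et al., 2019). Our example for short stages exploits the outward drift of simultaneous learning, as studied by Bailey & Piliouras (2018).

**Discounting.** Discounted CFR is due to Brown & Sandholm (2019). Anonymous (2027, Proposition 1) shows that, with a constant discount and no prediction, a trajectory in a nondegenerate matrix game converges only if it lands exactly on the equilibrium. We reuse that argument for strong discounts. For weak discounts we use trajectories that almost land on it.

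## 3 Preliminaries

**Extensive-form games.** Games are finite, two-player and zero-sum, with perfect recall. An information set (infoset) $I$ has actions $A(I)$, and $A_{\max}=\max_I|A(I)|$. The set of sequence-form profiles is $\mathcal X=\mathcal X_0\times\mathcal X_1$. Player 0 minimizes $x_0^\top Ax_1$, and the joint loss is $\ell(x)=(Ax_1,-A^\top x_0)$. We write $\mathcal X^*$ for the Nash set and
$$\operatorname{expl}(x)=\max_{x_1'}x_0^\top Ax_1'-\min_{x_0'}x_0'^\top Ax_1 .$$
Unmarked norms are Euclidean.

**Perturbed regularized EFGs.** Let $0\le\gamma\le1/(2A_{\max})$. A behavioral profile $\sigma$ is played as $\hat\sigma_I=(1-|A(I)|\gamma)\sigma_I+\gamma\mathbf 1$. The resulting sequence forms make up the polytope $\mathcal X^\gamma$. For $\mu>0$ and a reference $r\in\mathcal X$, the regularized game on $\mathcal X^\gamma$ has loss $\ell(x)+\mu(x-r)$. Its equilibrium $x^\star=\mathrm{Eq}_\gamma(r)$ is the unique point of $\mathcal X^\gamma$ with $\langle\ell(x^\star)+\mu(x^\star-r),x-x^\star\rangle\ge0$ for all $x\in\mathcal X^\gamma$. Since $\ell$ is skew-symmetric,
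$$\langle\ell(x)+\mu(x-r),\,x-x^\star\rangle\ge\mu\|x-x^\star\|^2\qquad(x\in\mathcal X^\gamma).\tag{1}$$

**The CFR decomposition.** Let $\sigma$ generate $x\in\mathcal X^\gamma$. A loss vector $b$ defines counterfactual values and instantaneous regrets by
$$v_I(a)=-b(I,a)+\sum_{I'}\langle v_{I'},\hat\sigma_{I'}\rangle,\qquad m_I=v_I-\langle v_I,\sigma_I\rangle\mathbf 1,$$
where $I'$ ranges over the same player's infosets immediately following $(I,a)$. Let $\sigma^\star$ generate $x^\star$. Let $\pi_I\in[0,1]$ be $1-|A(I)|\gamma$ times the acting player's own probability of reaching $I$ under $x^\star$. Then (Zinkevich et al., 2007; Meng et al., 2025, Lemma 4.3)
$$\langle b,x-x^\star\rangle=\sum_I\pi_I\langle m_I,\sigma_I^\star\rangle.\tag{2}$$

## 4 Reward-transformed CFR$^+$ with finite stages

Fix budgets $K_k\ge1$ and put $t_k=K_1+\dots+K_k$, with $t_0=0$. Stage $k$ consists of the iterations $t_{k-1}<t\le t_k$. It uses a perturbation $\gamma_k$ and a reference $r^k$. Starting from $\theta^1_I\ge0$ and $r^1\in\mathcal X$, the algorithm is
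$$\sigma_I^t=\frac{\theta_I^t}{\|\theta_I^t\|_1},\qquad\theta_I^{t+1}=[d_t\theta_I^t+\eta\,m_I^t]_+,\qquad r^{k+1}=x^{t_k}.\tag{3}$$
Here $\eta>0$, $d_t\in(0,1]$, and $\sigma_I^t$ is uniform when $\theta_I^t=0$. The profile $x^t\in\mathcal X^{\gamma_k}$ is generated by $\sigma^t$.

Under *simultaneous* updates, $m^t$ is computed from the loss $\ell(x^t)+\mu(x^t-r^k)$. Under *alternating* updates, player 1's loss is instead evaluated against player 0's updated strategy, perturbed by $\gamma_k$. The case $d_t\equiv1$ is RTCFR$^+$. Its published protocol uses a constant budget and halves $\gamma_k$ after each stage.

**Assumption 1** (summable discount; Anonymous, 2027)**.** $\lambda:=\prod_{t\ge1}d_t>0$.

As in the scale-invariance lemma of Anonymous (2027), rescaling the regrets does not change the play. Under Assumption 1 we multiply $\theta^t$ by $\eta^{-1}\prod_{s\ge t}d_s$ and keep the same name. The update becomes
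$$\theta_I^{t+1}=[\theta_I^t+w_tm_I^t]_+,\qquad w_t=\prod_{s>t}d_s\in[\lambda,1],\qquad w_t\uparrow1.\tag{4}$$
We call $N_I(t)=\|\theta_I^t\|$ the *norm* of infoset $I$.

**Lemma 1** (one step)**.** *Let $\theta'=[\theta+wm]_+$ be a step of (4) with values $v$, strategies $\sigma,\sigma'$ and norms $N,N'$. Then*
$$\|\theta'-\theta\|^2\le N'^2-N^2\le\|wm\|^2 .$$
*If $\theta\ne0$, then also*
$$\|\sigma'-\sigma\|_1\le\frac{2\|\theta'-\theta\|_1}{\|\theta'\|_1},\qquad w\langle v,\sigma'-\sigma\rangle=\frac{N'^2-N^2+\|\theta'-\theta\|^2}{2\|\theta'\|_1}.$$

**Lemma 2** (vanishing increments)**.** *Under Assumption 1 and for any budgets, each $N_I(t)$ is nondecreasing and $O(\sqrt t)$. Moreover $N_I(t+1)-N_I(t)\to0$ and $\sigma_I^{t+1}-\sigma_I^t\to0$.*

Both lemmas are proved in Appendix A.1.

## 5 Analysis

**Long stages converge.**

**Theorem 1** (convergence of the full algorithm)**.** *Suppose Assumption 1 holds, $\gamma_k\to0$ (possibly $\gamma_k\equiv0$), and*
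$$K_k/\sqrt{t_k}\to\infty .$$
*Then for every game, all $\mu,\eta>0$, every initialization $(\theta^1,r^1)$ and either update order,*
$$\operatorname{dist}(x^t,\mathcal X^*)\to0\qquad\text{and}\qquad\operatorname{expl}(x^t)\to0 .$$

The usual regret bound shows that most iterates of a long stage are close to the stage equilibrium $x^\star=\mathrm{Eq}_{\gamma_k}(r^k)$. The next reference, however, is one prescribed iterate. The norms of different infosets may also have different orders of magnitude, so a single potential summed over all of them controls only the slowest. The proof (Appendix A) has two steps.

*Step 1: one time scale at a time.* For $t$ in stage $k$, define
$$e_t=\|x^t-x^\star\|,\qquad a_I^t=\pi_I\|\sigma_I^t-\sigma_I^\star\|,\qquad V_I^t=\pi_I\big(\|\sigma_I^\star\|N_I(t)-\langle\theta_I^t,\sigma_I^\star\rangle\big).$$
Each term of (2) can be bounded either by $a_I^t$ or by the decrease of $V_I^t$. Ignoring infosets whose norm is always zero, we obtain for every set $S$ of infosets
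$$\lambda\mu\,e_t^2\le\sum_{I\in S}(V_I^t-V_I^{t+1})+C\sum_{I\notin S}a_I^t+o(1).\tag{5}$$
We sort the infosets by decreasing norm and remove them from $S$ one by one. Each application of (5) shows that the slowest remaining infoset is accurate throughout a window on its own time scale. That window is long enough for all faster infosets to settle. No lower bound on $\pi_I$ is used, so the perturbation may vanish.

*Step 2: the outer loop.* By Step 1, the references follow the proximal point method up to vanishing errors, and so they approach $\mathcal X^*$. Late stages then begin near their own equilibria. A second application of Step 1 shows that they stay there.

**Short stages diverge.**

**Theorem 2** (failure below the square root)**.** *Fix $\mu,\eta>0$, a discount satisfying Assumption 1, nondecreasing budgets, and nonincreasing perturbations $\gamma_k\le1/6$ with $\sup_k\gamma_kt_k<\infty$. Suppose that one of the following holds.*

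*(a) Updates are simultaneous and $K_k^4/t_k\to0$.*

*(b) Updates are simultaneous or alternating, $K_k^2/t_k\to0$, $K_{k+1}/K_k\to1$, and $\sum_{j\le k}K_j^2/t_j\le BK_k$ for some $B$ and all $k$.*

*Then there is a game with two infosets per player and three actions per infoset on which the run from $\theta^1=0$ and uniform $r^1$ has $\liminf_t\operatorname{expl}(x^t)>0$.*

In this game each player privately draws one of two equally likely types, *slow* or *fast*. The draws are independent, and the players then move simultaneously. At each infoset let $\xi$ be the probability of action 1 minus that of action 2. Collect the slow coordinates in $z\in\mathbb C$ and the fast ones in $u\in\mathbb C$, with player 0 as the real part and player 1 as the imaginary part. Player 0's loss is $\mu/2$ times
$$\tfrac12\operatorname{Im}\big[(z-z^*)^2\big]+\tfrac14\operatorname{Im}\big[(u+\kappa z)^2\big]+\text{penalties},\qquad z^*=\tfrac{1+\mathrm i}4.\tag{6}$$
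The penalties make the third actions strictly dominated. Their only purpose is to create large regrets in the first iteration.

In case (a) we take $\kappa=0$. The variable $z$ circles $z^*$, and the regularizer damps it less than the discrete steps push it outward.

In case (b) the damping can exceed that drift, and we use a small $\kappa>0$. The fast infosets then track their regularized equilibrium almost exactly. Suppose $z$ moves by $D$ per stage. At each change of reference, $u$ jumps by about $-\frac{4+2\mathrm i}5\kappa D$, which is not parallel to its net displacement $-\kappa D$. The sideways part acts back on $z$ as an outward force of order $\kappa^2|D|$. The damping is only of order $|D|^2$, and $|D|\asymp K_k/\sqrt{t_k}\to0$ as long as the cycling persists. The reference updates thus sustain the cycle. Appendix B gives the proof.

**Corollary 1** (the threshold)**.** *Let Assumption 1 hold and $\gamma_k=2^{-k}\gamma_0$ with $\gamma_0\ge0$ sufficiently small. Let $(K_k)$ be nondecreasing and regularly varying with index $\beta$.*

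*(i) If $K_k/k\to\infty$, the last iterate converges to the Nash set in every game, under either update order.*

*(ii) If $K_k/k\to0$, it fails to do so in some game under simultaneous updates. If also $\beta>0$, the same holds under alternating updates.*

*Proof.* For (i), $t_k\le kK_k$, so Theorem 1 applies. For (ii), Karamata's theorem gives $t_k\sim kK_k/(1+\beta)$. If $\beta=0$, then (a) holds. If $\beta>0$, the same theorem gives $\sum_{j\le k}K_j/j\sim K_k/\beta$, so (b) holds. ∎

**The discount condition is exact.**

**Theorem 3** (non-summable discounts)**.** *Let $\sum_t(1-d_t)=\infty$, $\mu,\eta>0$ and $0\le\gamma\le1/6$. There are a matrix game with at most three actions per player, a reference $r$ and an initialization for which the simultaneous iteration (3), with $r$ and $\gamma$ held fixed, does not converge to $\mathrm{Eq}_\gamma(r)$.*

Anonymous (2027, Theorem 1) proves convergence in every fixed game with $\gamma>0$, from every initialization, under Assumption 1. For updates without prediction, that guarantee therefore holds if and only if the discount is summable.

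The proof (Appendix C) follows a trajectory that passes very close to the equilibrium. It waits there while the discount erases its regrets, and it is then thrown to the boundary. A covering argument produces an initialization for which this happens infinitely often.

## 6 Conclusion

RTCFR$^+$ solves the original game, with no tuning, once its stages are long compared with the square root of the elapsed time. Regularly growing stages below that scale can keep it cycling. Summability of the discount cannot be weakened even within one stage.

The convergence we prove is to the Nash set and comes without a rate. We do not settle the critical schedules $K_k\asymp k$, or constant budgets under alternating updates, which is the combination used in published experiments. Predictive updates are also outside our analysis, because their regret norms can decrease.

## A Proofs of convergence

### A.1 Two elementary lemmas

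*Proof of Lemma 1.* We have $\langle m,\theta\rangle=0$ and $\theta'\ge\theta+wm$. Hence $\langle\theta'-\theta,\theta\rangle\ge0$, which is the first inequality. The second follows from $\|\theta'\|\le\|\theta+wm\|$. The bound on $\sigma'-\sigma$ follows from
$$\|\theta'\|_1(\sigma'-\sigma)=(\theta'-\theta)-\langle\theta'-\theta,\mathbf 1\rangle\sigma .$$
Finally, $\theta'-\theta=wm$ on the support of $\theta'$. Therefore $\|\theta'\|_1\,w\langle v,\sigma'-\sigma\rangle=\langle wm,\theta'\rangle=\langle\theta'-\theta,\theta'\rangle$, which gives the identity. ∎

*Proof of Lemma 2.* The regrets $m_I^t$ are uniformly bounded, so Lemma 1 gives the first sentence. If $N_I(t)\to\infty$, both increments are $O(1/N_I(t))$. If $N_I(t)$ has a finite positive limit, Lemma 1 gives $\theta_I^{t+1}-\theta_I^t\to0$, and both increments again vanish. If $N_I\equiv0$, both are zero. ∎

### A.2 Tracking the stage equilibrium

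Constants here may depend on the run but not on $k$ or $t$, and $o(1)$ refers to $t\to\infty$. If $N_I\equiv0$, then $m_I^t\le0$ for all $t$, so $I$ contributes a nonpositive term to (2). We omit these infosets. All other norms are eventually bounded below by a positive constant.

We first record that
$$a_I^t\le2e_t,\qquad c\,N_I(t)\,(a_I^t)^2\le V_I^t\le C\,N_I(t)\,a_I^t.\tag{7}$$
For the first bound, let $p$ and $p^\star$ be the player's own probabilities of reaching $I$ under $x^t$ and $x^\star$. Then
$$\pi_I(\sigma_I^t-\sigma_I^\star)=x^t(I)-x^\star(I)-(p-p^\star)\hat\sigma_I^t .$$
For the other two, write
$$V_I^t=\tfrac12\pi_I\|\sigma_I^\star\|\,N_I(t)\,\Big\|\frac{\sigma_I^t}{\|\sigma_I^t\|}-\frac{\sigma_I^\star}{\|\sigma_I^\star\|}\Big\|^2 .$$
Radial projection of the simplex onto the sphere is bi-Lipschitz, the simplex is bounded, and $\pi_I\le1$. This gives (7).

Next we prove (5). By (1) and (2),
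$$\mu e_t^2\le\sum_I\pi_I\langle m_I^t,\sigma_I^\star\rangle+o(1).$$
The last term accounts for alternation, which changes player 1's loss by $o(1)$ by Lemma 2. Multiply by $w_t\in[\lambda,1]$. For $I\notin S$, use $\pi_I\langle m_I^t,\sigma_I^\star\rangle=\pi_I\langle v_I^t,\sigma_I^\star-\sigma_I^t\rangle\le Ca_I^t$. For $I\in S$, use
$$w_t\pi_I\langle m_I^t,\sigma_I^\star\rangle\le\pi_I\langle\theta_I^{t+1}-\theta_I^t,\sigma_I^\star\rangle\le V_I^t-V_I^{t+1}+N_I(t+1)-N_I(t)$$
and Lemma 2. Both potentials here refer to the equilibrium of the stage containing $t$.

**Lemma 3** (tracking)**.** *Let $s_k=t_{k-1}+1$, and let $T_k$ be any iteration of stage $k$. If either $(T_k-s_k)/\sqrt{T_k}\to\infty$ or $e_{s_k}\to0$, then $e_{T_k}\to0$.*

*Proof.* Write $T=T_k$. It suffices to treat a subsequence on which the order of the norms at time $T$ is fixed. Label the infosets so that $N_1\ge\dots\ge N_J\ge c>0$, where $N_j=N_j(T)$. Let $\mathcal W_j(L)$ be the set of iterations of stage $k$ in $[T-LN_j,T]$. We show by induction on $j$ that
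$$\max_{t\in\mathcal W_j(L)}a_j^t\to0\qquad\text{for every fixed }L .$$

Take $S=\{j,\dots,J\}$ and $U_t=N_j^{-1}\sum_{I\in S}V_I^t$. The norms are nondecreasing, so (7) gives $0\le U_t\le Ce_t$ for $s_k\le t\le T$. In particular $U_t$ is bounded. For any fixed $L'$ and $i<j$ we have $\mathcal W_j(L')\subseteq\mathcal W_i(L')$. The induction hypothesis and (5) therefore give
$$U_{t+1}\le U_t-\frac{c\,U_t^2-o(1)}{N_j}\qquad(t\in\mathcal W_j(L'),\ t<T).$$

Fix $\varepsilon>0$ and take $k$ large. Whenever $U_t\ge\varepsilon$, it falls by at least $c\varepsilon^2/(2N_j)$. In any step it rises by at most $o(1)$. So once $U_t\le\varepsilon$, it stays below $2\varepsilon$ through time $T$.

Choose $L'=L+C/\varepsilon^2+C$ with $C$ large. If $T-L'N_j\ge s_k$, then $U_t$ reaches $\varepsilon$ before $\mathcal W_j(L)$ begins. Under the first hypothesis this is the case for all large $k$, since $N_j=O(\sqrt T)$. Otherwise $\mathcal W_j(L')$ begins at $s_k$, and the second hypothesis gives $U_{s_k}\le\varepsilon$. In both cases $U_t\le2\varepsilon$ on $\mathcal W_j(L)$.

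On that window Lemma 2 gives $N_j(t)\ge N_j-LN_j\cdot o(1)\ge N_j/2$. Then (7) yields $(a_j^t)^2\le CU_t\le2C\varepsilon$, which completes the induction. Finally, apply (5) at $t=T$ with $S=\emptyset$. ∎

### A.3 Proof of Theorem 1

Let $p=\mathrm{Eq}_0(r)$ and $p'=\mathrm{Eq}_\gamma(r)$. Perturbing a behavioral form of $p$ gives $\tilde p\in\mathcal X^\gamma$ with $\|\tilde p-p\|\le C\gamma$. Put $b'=\ell(p')+\mu(p'-r)$. By (1) and the equilibrium condition for $p'$,
$$\mu\|p'-p\|^2\le\langle b',p'-p\rangle\le\langle b',\tilde p-p\rangle\le C\gamma .$$
Lemma 3 with $T_k=t_k$ now gives $r^{k+1}-\mathrm{Eq}_0(r^k)\to0$.

For $x^*\in\mathcal X^*$ we have $\langle\ell(p),p-x^*\rangle=\langle\ell(x^*),p-x^*\rangle\ge0$. The equilibrium condition for $p$ then gives $\langle p-r,x^*-p\rangle\ge0$, and hence
$$\operatorname{dist}(\mathrm{Eq}_0(r),\mathcal X^*)^2+\|\mathrm{Eq}_0(r)-r\|^2\le\operatorname{dist}(r,\mathcal X^*)^2.\tag{8}$$
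The map $\mathrm{Eq}_0$ is the resolvent of a monotone operator, so it is nonexpansive (Rockafellar, 1976). Its fixed points are the Nash equilibria.

Let $R=\limsup_k\operatorname{dist}(r^k,\mathcal X^*)$. Choose a subsequence along which $\operatorname{dist}(r^{k+1},\mathcal X^*)\to R$ and $r^k\to r$. Then (8) gives $R^2+\|\mathrm{Eq}_0(r)-r\|^2\le R^2$. Thus $\mathrm{Eq}_0(r)=r\in\mathcal X^*$, and $R=0$.

By (8), $\mathrm{Eq}_{\gamma_k}(r^k)-r^k\to0$. By Lemma 2 and $\gamma_k\to0$, also $x^{s_k}-r^k\to0$. So $e_{s_k}\to0$. Apply Lemma 3 again, with $T_k$ maximizing $e_t$ over stage $k$. This gives $e_t\to0$ along all iterations. The stage equilibria approach $\mathcal X^*$, and so does $x^t$. ∎

## B Short stages: proof of Theorem 2

### B.1 The dynamics

Scaling all losses does not affect a run from $\theta^1=0$, so we take $\mu=2$. In (6), each player pays the opponent $M$ times its probability of the third slow action. It also pays $H=20/\lambda$ times its probability of the third fast action. The payoff is affine in each player's strategy, so it is realized by a game with the stated information structure.

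A player can choose its slow coordinate to be $\pm1$ and its fast coordinate to be $\mp\kappa$. Hence
$$\operatorname{expl}(x^t)\ge\tfrac34|\hat z^t-z^*|.$$
Here $z^t,u^t$ are the coordinates of $\sigma^t$, and $\hat z^t=(1-3\gamma_k)z^t$ and $\hat u^t=(1-3\gamma_k)u^t$ are those of the played profile. Put
$$y^t=z^t-z^*,\qquad\zeta^t=\hat u^t+\kappa\hat z^t .$$
A subscript $k$ on these variables denotes the value at time $t_k$, with $\hat z_0=\hat u_0=\zeta_0=0$. We use the real inner product on $\mathbb C$.

At an infoset, let $l$ be half the difference between the losses of actions 1 and 2. Evaluated at $x^t$ in stage $k$, these half-differences form the complex numbers
$$g^t=-\mathrm i(\hat z^t-z^*)-\tfrac{\mathrm i\kappa}2\zeta^t+(\hat z^t-\hat z_{k-1}),\qquad f^t=-\tfrac{\mathrm i}2\zeta^t+(\hat u^t-\hat u_{k-1})\tag{9}$$
for the slow and fast infosets. Under alternation, player 1 evaluates the same formulas after player 0 has moved. We write $\tilde g^t$ for the slow half-differences actually used.

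At an infoset with penalty $Q\in\{M,H\}$, the first update gives $\theta^2=w_1(Q/3-l,\,Q/3+l,\,0)$. Its norm lies in $[\lambda Q/3,\,2Q/3]$, and $\xi$ changes by $-3l/Q$. For $Q\ge20$ and $\kappa\le1$ the third action always has negative regret, so its coordinate stays zero.

From $t=2$ on, each infoset therefore runs two-action RM$^+$ with $m=l(\xi-1,\xi+1)$. Write $\Delta$ for the increment over one step. Lemma 1 gives
$$|\Delta\xi|\le\frac{C|l|}{N(t+1)},\qquad\tfrac13\Delta N\le-l\,\Delta\xi\le\tfrac2\lambda\Delta N.\tag{10}$$
Call a step *unclipped* if the two coordinates are nonnegative before the positive part is taken. For such a step, direct computation gives
$$\Delta\xi=-hl,\qquad h=\frac{2w_t(1+\xi^2)}{\|\theta^{t+1}\|_1}.\tag{11}$$

**Conventions.** Let $n_t=\sqrt{M^2+t}$ and $P_k=K_k/n_{t_k}$. Constants $c,C$ and $O(\cdot)$ depend only on $\lambda$, $B$ and $\sup_k\gamma_kt_k$. In case (a), $\kappa=0$. In case (b), we choose a small $\delta>0$ and then a small $\kappa>0$. The penalty $M$ is chosen last. The notation $o(\cdot)$ refers to $M\to\infty$, uniformly in time.

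In both cases $K_k/\sqrt{t_k}\to0$. So $P_k=o(1)$, and $n_t$ changes by a factor $1+o(1)$ across a stage. Also $\sum_{t\le T}1/n_t\le2n_T$.

**The induction.** We find $c_0,c_1>0$, depending only on $\lambda$, such that for all $t\ge2$,
$$\text{both slow norms are at least }c_0n_t,\qquad|y^t|\ge c_1.\tag{12}$$
This proves the theorem, since $\gamma_k\to0$. It holds at $t=2$. Assume it through time $T$; all estimates below concern times up to $T$. We prove it at $T$ with $2c_0$ and $2c_1$. It then holds at $T+1$, because norms do not decrease and $z$ moves by $o(1)$.

By (10) and (12), $|\Delta z^t|\le C/n_t$. Hence $|z^t|\le C\min\{1,t/M\}$. Since $\gamma_k\le C/t$ in stage $k$, we obtain
$$\gamma_k|z^t|+|\Delta z^t|+|\Delta\hat z^t|\le C/n_t,\qquad|\hat z^t-\hat z_{k-1}|\le CP_k.\tag{13}$$

### B.2 The fast infosets in case (b)

The sum condition in (b) forces $K_k\to\infty$. Let $F_k$ be the larger fast norm after the updates of stage $k$. Put $E_k=|\zeta_k|+|f_k|$, with $E_0=0$ and $F_0=H$.

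We argue as long as $|\zeta^t|\le\kappa$, which is true at $t=1$. The estimates will give $|\zeta|=o(1)$ at the next iterate, so this condition never fails.

Under it, $|u^t|\le6\kappa$, the fast half-differences are $O(\kappa)$, and the fast norms are at least $6$ from $t=2$ on. For small $\kappa$ the fast steps are therefore unclipped. Within stage $k$, each coordinate of $\hat u$ moves by $-h'l$ for some $h'\in[c/F_k,1]$.

Now
$$f^t=(1-\tfrac{\mathrm i}2)\hat u^t-\tfrac{\mathrm i\kappa}2\hat z^t-\hat u_{k-1}.$$
A fast move of size $s$ reduces the absolute value of the mover's component of $f$ by $s$. It changes the other component by $s/2$. Write $\|\cdot\|_1=|\operatorname{Re}|+|\operatorname{Im}|$. For $t$ and $t+1$ in stage $k$, under either update order,
$$\|f^{t+1}\|_1\le\|f^t\|_1-\tfrac12\|\Delta\hat u^t\|_1+\frac{C\kappa}{n_t},\qquad\|\Delta\hat u^t\|_1\ge\frac c{F_k}\|f^t\|_1-\frac{C\kappa}{n_t}.\tag{14}$$
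For the second inequality under alternation, note that player 1's half-difference has absolute value at least $|\operatorname{Im}f^t|-\frac12|\operatorname{Re}f^t|-C\kappa/n_t$.

Every step satisfies $|\Delta u^t|\le C(|f^t|+\kappa/n_t)$. At the start of stage $k$, the change of perturbation moves $\hat u$ by at most $3\gamma_{k-1}|u_{k-1}|\le C(|\zeta_{k-1}|+\kappa/n_{t_k})$, by (13). So $|f|\le C(E_{k-1}+\kappa/n_{t_k})$ at the first iterate of the stage. Iterating (14) gives
$$|f^t|\le C\exp\!\Big(-\frac{c(t-t_{k-1})}{F_k}\Big)E_{k-1}+\frac{C\kappa\min\{F_k,K_k\}}{n_{t_k}}.\tag{15}$$
Solving (9) for $\zeta^t$ gives
$$\zeta^t=q\big(\zeta_{k-1}+\kappa(\hat z^t-\hat z_{k-1})+f^t\big),\qquad q=\frac1{1-\mathrm i/2}=\frac{4+2\mathrm i}5,\qquad|q|<0.9.\tag{16}$$

Thus $|\zeta^t|+|f^t|\le C(E_{k-1}+\kappa P_k)$ throughout the stage. Summing the first inequality of (14) bounds the total movement of $u$ in the stage by a quantity of the same order. By (10), a fast norm grows by at most $3|l||\Delta\xi|$ per step. Therefore
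$$E_k\le\big(0.9+C\exp(-cK_k/F_k)\big)E_{k-1}+C\kappa P_k,\qquad F_k\le F_{k-1}+C(E_{k-1}+\kappa P_k)^2.\tag{17}$$

Take $\delta$ small enough that $C\exp(-c/\delta)\le0.05$, and choose $k_0$ with $K_{k_0}\ge2(H+1)/\delta$. We claim that
$$E_k\le C_1\kappa P_k+C_*\,0.95^k/M,\qquad F_k\le\delta K_k\quad(k\ge k_0),$$
where the first bound holds for all $k$. Here $C_1$ is a constant of the usual kind, and $C_*$ is independent of $M$.

For $k\le k_0$, the first bound follows by iterating (17) at most $k_0$ times, and this fixes $C_*$. Suppose it holds before stage $k$. The second recursion and $P_j^2\le K_j^2/t_j$ give
$$F_k\le H+o(1)+C\kappa^2\sum_{j\le k}P_j^2\le H+1+C\kappa^2BK_k .$$
Choose $\kappa$ so that $C\kappa^2B\le\delta/2$. Then $F_k\le\delta K_k$ for $k\ge k_0$, so the first recursion has factor at most $0.95$. Since $P_{k-1}\le1.01P_k$, the bound on $E_k$ follows. This proves the claim.

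In particular $|\zeta^t|+|\Delta u^t|=o(1)$, as promised. Next, $t_k=O(k^2)$ and $1/M\le\sqrt{1+t_k}/n_{t_k}$. So the term $C_*0.95^k/M$ is at most $\kappa P_k$ beyond an index independent of $M$. Beyond such an index, (15) gives
$$\max_t\big(|\zeta^t|+|f^t|\big)+\sum_t|\Delta u^t|\le C\kappa P_k,\qquad|f_k|+\frac1{K_k}\sum_t|f^t|\le C\delta\kappa P_k,\tag{18}$$
where $t$ ranges over stage $k$.

### B.3 The slow infosets near equilibrium

In both cases we now have $\tilde g^t=-\mathrm iy^t+o(1)$. Call a stage *central* if $|y^t|\le1/4$ at one of its iterates. Since $|y^1|>1/3$, the index of the first central stage tends to infinity with $M$.

During a central stage and any fixed number of preceding stages, $|y^t|\le1/2$ by (13). The slow steps there are unclipped. We show that if $S$ is the first iteration of a stage and $[S,T]$ meets only central stages, then
$$\sum_{S\le t<T}w_t\langle\tilde g^t,y^t\rangle\le o(n_T).\tag{19}$$
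Let $W_k$ be the contribution of a complete stage $k$. Since $\langle\mathrm iy,y\rangle=0$,
$$W_k=\sum_tw_t\langle\tilde g^t+\mathrm iy^t,y^t\rangle .$$

**Case (a).** Here $\tilde g^t+\mathrm iy^t=z^t-z_{k-1}+O(\gamma_{k-1})$. Put $\omega_k=w_{t_k}-w_{t_{k-1}}$. By (9), (11) and (13), the increments $\Delta z^t$ for $t_{k-1}\le t<t_k$ agree up to $O((P_k+\omega_k)/n_{t_k})$. Hence
$$z^t-z_{k-1}=\frac{t-t_{k-1}}{K_k}(z_k-z_{k-1})+O(P_k^2+P_k\omega_k),$$
and so
$$W_k=\frac{w_{t_k}(K_k+1)}4\big(|y_k|^2-|y_{k-1}|^2\big)+O\big(K_kP_k(P_k+\omega_k)+K_k\gamma_{k-1}\big).$$
Hypothesis (a) gives $K_kP_k=o(1)$. We also have $\sum P_k\le2n_T$, $\sum\omega_k\le1$ and $\sum K_k\gamma_{k-1}=O(\log T)$. The error terms therefore sum to $o(n_T)$.

**Case (b).** Fix $J$ with $0.9^J\le\delta$. Between times $t_{k-J-1}$ and $t_k$, we have $w_t=1-o(1)$ and $z$ changes by $o(1)$. The slow regret vectors change by $O(JK_k)=o(n_{t_k})$, and their norms lie between $c_0n_t$ and $Cn_t$. By (11),
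$$\Delta z^t=\frac{\Lambda(\mathrm iy_{k-1})+o(1)}{n_{t_k}}$$
on this interval. Here $\Lambda$ multiplies the real and imaginary parts by fixed numbers in $[c,C]$.

Put $D=P_k\Lambda(\mathrm iy_{k-1})$. Using $K_{j+1}/K_j\to1$, $K_j\to\infty$ and (13), we get
$$\hat z_j-\hat z_{j-1}=D+o(P_k)\quad(k-J\le j\le k),\qquad\hat z^t-\hat z_{k-1}=\frac{t-t_{k-1}}{K_k}D+o(P_k)$$
for $t$ in stage $k$.

Unroll (16) over the $J$ preceding stages. By (18) and $q/(1-q)=2\mathrm i$,
$$\zeta_{k-1}=2\mathrm i\kappa D+O(\delta\kappa P_k).$$
By (16) and (18) again, the mean of $\zeta^t$ over stage $k$ is
$$q\kappa\big(2\mathrm i+\tfrac12\big)D+O(\delta\kappa P_k)=\tfrac{-2+9\mathrm i}5\,\kappa D+O(\delta\kappa P_k).$$

Alternation gives $|\tilde g^t-g^t|\le C(1/n_t+|\Delta u^t|)$. The stage mean of this quantity is $O(P_k/K_k)=o(P_k)$. By (9), the mean of $|\tilde g^t+\mathrm iy^t|$ is therefore $O(P_k)$, and the mean of $\tilde g^t+\mathrm iy^t$ is
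$$\Big(\frac12+\frac{9+2\mathrm i}{10}\kappa^2\Big)D+O(\delta\kappa^2P_k).$$
Moreover,
$$\langle D,y_{k-1}\rangle=\tfrac12\big(|y_k|^2-|y_{k-1}|^2\big)+o(P_k),\qquad\langle\mathrm iD,y_{k-1}\rangle=-\langle D,\mathrm iy_{k-1}\rangle\le-c\,c_1^2P_k .$$
Since $w_ty^t=y_{k-1}+o(1)$ in the stage, it follows that
$$W_k\le\Big(\frac14+\frac{9\kappa^2}{20}\Big)K_k\big(|y_k|^2-|y_{k-1}|^2\big)-\big(c\,c_1^2-C\delta-o(1)\big)\kappa^2K_kP_k .$$
The constants do not depend on $\delta$ or $\kappa$. We take $\delta$ small enough that the last term is negative, and we drop it.

**Summation.** In both cases the remaining terms have the form $b_k(|y_k|^2-|y_{k-1}|^2)$, with $b_k$ positive, nondecreasing and $O(K_k)$. Summation by parts bounds their total by a constant times the last budget, which is $o(n_T)$. An incomplete final stage contributes $O(K_k)=o(n_T)$. This proves (19).

### B.4 Closing the induction

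In this subsection $c_0$ enters only through $o(\cdot)$ terms, so the choice of constants is not circular. Let $N_0$ and $N_1$ be the two players' slow norms.

*The norms are comparable.* Let $G_0$ and $G_1$ be the sums of $-l\,\Delta\xi$ over $2\le t<T$ at the two slow infosets. Their half-differences are $\operatorname{Im}y+o(1)$ and $-\operatorname{Re}y+o(1)$. Thus
$$G_0-G_1=-\sum_t\big(\operatorname{Im}y\;\Delta\!\operatorname{Re}y+\operatorname{Re}y\;\Delta\!\operatorname{Im}y\big)+o(n_T)=o(n_T),$$
because the sum telescopes up to $O(\sum_tn_t^{-2})$. By (10),
$$N_0(T)\le N_0(2)+3G_0\le\tfrac2\lambda N_1(2)+\tfrac6\lambda N_1(T)+o(n_T)\le\tfrac9\lambda N_1(T).$$
The same holds with the players exchanged, and at all earlier times.

*The distance stays positive.* Let $\sigma^*=(5/8,3/8)$ and $\bar N=N_0+N_1$. Let $V$ be the sum of $\|\sigma^*\|N-\langle\theta,\sigma^*\rangle$ over the two slow infosets. By comparability and the formula for $V_I^t$ in Appendix A.2, $V/\bar N$ is bounded above and below by multiples of $|y|^2$ that depend only on $\lambda$.

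If the stage of $T$ is not central, then $|y^T|>1/4$. Otherwise, let $S$ begin the maximal run of central stages that contains $T$. Then $|y^S|\ge1/5$. The slow steps in $[S,T)$ are unclipped, and $\langle m,\sigma^*\rangle=l(\xi-\frac14)$. By (19),
$$V^T=V^S+\|\sigma^*\|\big(\bar N(T)-\bar N(S)\big)-\sum_{S\le t<T}w_t\langle\tilde g^t,y^t\rangle\ge c_\lambda\bar N(T)-o(n_T),$$
where $c_\lambda>0$ depends only on $\lambda$. The right side is at least $c_\lambda\bar N(T)/2$. Hence $|y^T|\ge2c_1$ for a constant $c_1\le1/8$ depending only on $\lambda$.

*The norms keep growing.* With half-differences $-\mathrm iy$, the positive parts of the two slow regret vectors depend continuously on $z\in[-1,1]^2$. They both vanish only at $z^*$, the unique equilibrium of the game $\operatorname{Re}y\operatorname{Im}y$.

By compactness and $\tilde g^t=-\mathrm iy^t+o(1)$, their squared norms sum to at least some $c_2(c_1)>0$ whenever $|y^t|\ge c_1$. Since $\|\Delta\theta\|\ge\lambda\|[m]_+\|$, Lemma 1 gives
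$$N_0(T)^2+N_1(T)^2\ge\lambda^2\big(M^2/9+c_2(T-2)\big).$$
By comparability, both norms are at least $2c_0n_T$ for a constant $c_0$ depending only on $\lambda$. This closes the induction. ∎

## C Non-summable discounts: proof of Theorem 3

We return to the unnormalized update (3) and write $\rho=\|\theta\|_1$. A nonzero state stays nonzero, since $\|\theta^{t+1}\|\ge d_t\|\theta^t\|$. Call an index $t$ *mild* if $d_t\ge0.9$.

**Case 1: three consecutive mild indices occur only finitely often.** Take rock–paper–scissors with uniform reference. Give both players the same nonuniform positive initialization, so that their states remain equal.

Write $\sigma=\frac13\mathbf 1+z$ with $z\perp\mathbf 1$. The loss is $Lz$, where $L=(1-3\gamma)(A+\mu I)$. On $\mathbf 1^\perp$, the matrix $A$ is $\sqrt3$ times a quarter turn. An unclipped step gives $\rho'z'=(d\rho I-\eta L)z$, so $\rho'\|z'\|\ge c\|z\|$. A clipped step lands on the boundary. Hence $z^t$ is never zero.

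Suppose $z^t\to0$. Then $m^t\to0$. Since $d_td_{t+1}d_{t+2}<0.9$ for large $t$, also $\rho^t\to0$. The steps are eventually unclipped, so eventually $\|z^{t+1}\|\ge2\|z^t\|$, a contradiction. This is the argument of Anonymous (2027, Proposition 1), applied in a game where exact hits cannot occur.

**Case 2: three consecutive mild indices occur infinitely often.** Take two actions and $A=0$, and follow one player. Choose $r$ so that the equilibrium has unperturbed coordinate $\xi=-\frac12$, and put $y=\xi+\frac12$. After rescaling $\theta$, the update is the continuous map
$$\theta'=\big[d\theta+\tfrac y2(\xi-1,\xi+1)\big]_+ .$$
Let $R=\rho(1-\xi/2)\ge\rho/2$. An unclipped step satisfies
$$\rho'=d\rho+\xi y,\qquad\rho'y'=y\,(d\rho-1+\xi/2),\qquad R'=dR+y^2.\tag{20}$$
Let $\Gamma=\{(\frac12,s):\frac14\le s\le1\}$. On $\Gamma$ we have $y\ge\frac16$.

*Claim.* Start from $\theta^T=(\frac12,s)$. Suppose that for $s=s_0$ the next step is unclipped and gives $y^{T+1}=0$. Then for every neighborhood of $s_0$ there is a mild $T'>T$ at which the image of that neighborhood contains $\Gamma$.

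*Proof of the claim.* The orbit of $s_0$ keeps $y=0$, and its value of $R$ tends to zero because the discount is not summable. Choose $T_1$ with $R^{T_1}(s_0)<\varepsilon:=10^{-4}$.

For $s$ near $s_0$, all steps before $T_1$ are unclipped, so $y^{T_1}$ is a rational function of $s$. It is not identically zero, since the unclipped formulas give $\xi^{T_1}\to-1$ as $s\to\infty$. So there is $s_1>s_0$, with $[s_0,s_1]$ inside the neighborhood, such that $R^{T_1}\le\varepsilon$ and $y^{T_1}\ne0$ on $(s_0,s_1]$.

Fix $S>T_1$. Let $s_2\le s_1$ be maximal such that, for all $s\in[s_0,s_2)$,
$$|y^t|<\tfrac14\quad(T_1\le t<S)\qquad\text{and}\qquad|\xi^S|<1 .$$
On $[s_0,s_2]$ the steps from $T_1$ to $S$ are unclipped. Nonnegativity of the updated coordinates gives $|y^t|\le7\rho^t$, and hence $\rho^{t+1}\le8\rho^t$, for $T_1\le t<S$.

We show by induction that $\rho^t\le4\varepsilon$ for $T_1\le t\le S$. Suppose this holds through some $t<S$. For $s>s_0$ and $T_1\le j\le t$, (20) gives $y^{j+1}/y^j\le-2$. Since $|y^t|\le28\varepsilon$,
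$$R^{t+1}\le\varepsilon+\tfrac43(28\varepsilon)^2\le2\varepsilon,$$
so $\rho^{t+1}\le4\varepsilon$.

The doubling of $|y|$ forces $s_2<s_1$ when $S$ is large. Since $|y^t|\le28\varepsilon$ before time $S$, maximality then gives $|\xi^S(s_2)|=1$. The sign of $y^S$ is constant on $(s_0,s_2]$ and alternates with $S$. By the case assumption, we can choose a large $S$ for which this sign is positive and both $S+1$ and $S+2$ are mild.

On some subinterval, $\xi^S$ then runs from $-\frac14$ to $0.9$ and stays between these values, while $\rho^S\le4\varepsilon$. There the first coordinate is clipped in the next step, so
$$\theta^{S+1}=(0,b),\qquad0\le b-\tfrac12\big(\xi^S+\tfrac12\big)\big(1+\xi^S\big)\le4\varepsilon .$$
Thus $b$ takes every value in $[0.1,1.3]$. One more step gives $\theta^{S+2}=(\frac12,d_{S+1}b)$, and these states cover $\Gamma$. The claim holds with $T'=S+2$.

*Iteration.* The claim applies at $T=1$ with $s_0=\frac32$, where $y=0$. It also applies at every mild $T$, with $s_0$ in the interior of $[\frac14,1]$. Indeed, $\xi=1/\rho-1$ on $\Gamma$, so by (20) the next state has $y=0$ when
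$$2d_T\rho^2-3\rho+1=0 .$$
For $d_T\in[0.9,1]$ this equation has a root $\rho\in[1,\frac54]$. At that root $\rho'>0$, so the step is unclipped.

We obtain an infinite sequence of times with two properties. A compact segment of initial states covers $\Gamma$ at the first of them. The image of $\Gamma$ from each of them to the next contains $\Gamma$. The initial states whose orbits lie in $\Gamma$ at the first $j$ of these times therefore form nested nonempty compact sets. Any point of their intersection has $y^t\ge\frac16$ infinitely often, so its orbit does not converge to the equilibrium. ∎
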